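# Symmetry Bounds on the Entropy of Patterns of Independent Documents from an Arbitrary Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of the pattern of $N$ independent documents, drawn from a common distribution $P$ on strings over $k$ letters, is bounded from both sides. Only finite entropy is required of $P$, so a document may have any length and any internal dependence. Up to an explicit term for unseen letters, the decrease from the source entropy to the pattern entropy is the key equivocation $K_N$ of the simple substitution cipher. Let $\Gamma(t)$ be the maximum of $\log|G|-tD(P\|P_G)$ over groups $G$ that permute tuples of letters within bins, where $P_G$ is the average of $P$ over $G$. It is shown that for every $\varepsilon>0$, all $k\ge k_0(\varepsilon)$, and all $P$ and $N$,
$$\Gamma(N)\le K_N\le\Gamma(N/k^{\varepsilon})+\varepsilon k\log k .$$
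To this accuracy, the entropy decrease is always explained by exact symmetries of a nearby source. A version of Shannon's unicity distance formula follows for all such sources, with the same tolerances.

## I. Introduction

The *pattern* of a text records which positions carry equal letters and forgets the letters themselves. For example, "banana" becomes 123232. Patterns were introduced for compression over unknown alphabets [1], [2]. Their entropy rate for a fixed source was found in [5], [6]. For a fixed finite alphabet it equals the source entropy rate, so it does not show how much is saved by discarding the letters.

Shamir [3], [4] bounded this saving for i.i.d. letters. He grouped letters of nearly equal probability into *bins*, and showed that the saving is essentially the logarithm of the number of permutations within bins. His upper and lower bounds use two grids, which correspond to sample sizes that differ by a small power.

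The motivating application in [3], however, is text in an unknown language. There, letters of equal frequency can be told apart by spelling, grammar and long-range context, and there is no probability axis to cut into bins. The relabelings that nearly preserve the source form a set with no evident structure.

The same question arises in cryptography, since the pattern is exactly what a simple substitution cipher reveals. Shannon [7] estimated the text length needed to break a cipher as the key entropy divided by the redundancy. He derived this for a *random* cipher (see also [8]). For the substitution cipher with memoryless sources, bounds were given in [9]. Approximate self-symmetry also appears as an obstruction in random models of graph alignment [10]. We know of no published result that treats an arbitrary source.

In this paper we show that the bin principle holds for a corpus of independent documents with any common distribution. One change is necessary: a bin must be allowed to hold *tuples* of letters that move together. The bounds agree up to a factor $k^\varepsilon$ in the number of documents and an additive $\varepsilon k\log k$. Neither tolerance depends on the source. For comparison, the key entropy is $\log k!\sim k\log k$.

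The upper bound on the pattern entropy is simple. For the lower bound, we find a corpus size at which doubling the corpus reveals little more about the key. The plausible keys then form a set of permutations whose powers grow slowly. We prove that such a set is close to a bin group, and that a bounded power of it contains a product of linearly many small alternating groups. The source is nearly invariant under these products, and a mixing argument glues them into one large group.

The closest results on sets of permutations are those of Helfgott and Seress [12], for density at least $d^k$ with $d>1/2$, and of Keevash and Lifshitz [11], for density at least $\exp(-ck^{1-\varepsilon})$. Our sets may have only $(k!)^a$ elements for a small $a>0$. Other borrowed ideas are credited where they are used.

Section II gives the notation and Section III the simple bounds. Section IV states the lower bound and its consequences. Section V proves the structure theorem for sets of permutations, and Section VI uses it to prove the lower bound.

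## II. Notation and Definitions

Logarithms are natural. A *source* is a distribution $P$ of finite entropy on the finite strings over $\Sigma=\{1,\dots,k\}$. The corpus $X^N$ consists of $N$ independent documents with law $P$. Its pattern $\Psi^N$ numbers the letters by first occurrence in the whole corpus and keeps the document boundaries. Thus $\Psi^N$ identifies the orbit of $X^N$ under the symmetric group $S_k$. Let $U$ be the number of letters that do not occur.

Random permutations are drawn independently of the documents to which they are applied. If $g$ has law $\nu$ and $X$ has law $P$, let $\nu P$ be the law of $gX$, and put
$$\delta(\nu)=H(\nu P)-H(P)=I(g;gX).$$
This is nonnegative, concave in $\nu$, and unchanged by left translation of $\nu$. When $\nu$ is uniform on a subgroup $G$, we write $P_G$ and
$$\delta(G)=H(P_G)-H(P)=D(P\|P_G)\le\log|G|.$$
Every $\nu$ supported on $G$ has $\delta(\nu)\le\delta(G)$.

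For $g$ uniform on $G$, let $I_G(N)=I(g;gX^N)$. The observations are i.i.d. given $g$, so $I_G$ is nondecreasing and concave, with $I_G(0)=0$. The *key equivocation* is $K_N=\log k!-I_{S_k}(N)$.

Partition $\Sigma$ into ordered tuples, called *cells*. Partition the set $\mathcal C$ of cells into *bins* $\Delta$, so that cells in one bin have equal length. A permutation of a bin acts on letters by moving the tuples coordinatewise. We call $\prod_\Delta\mathrm{Sym}(\Delta)$ a *full bin group* and $\prod_\Delta\mathrm{Alt}(\Delta)$ a *bin group*. Define
$$\Gamma(t)=\max_{G\text{ a bin group}}\big[\log|G|-t\,\delta(G)\big].$$

Conjugates of a full bin group $F$ are full bin groups. So is the stabilizer in $F$ of a coloring of the cells. So is the stabilizer of a set of disjoint ordered pairs of cells, as one sees by joining each pair into one cell.

Let $\mathcal C_\zeta$ be the set of cells in bins of size at least $k^\zeta$. An *$L$-packing* $\mathcal B$ is a family of disjoint $L$-element sets of cells, called *blocks*, each inside a bin. We write $\mathrm{Alt}(\mathcal B)=\prod_{B\in\mathcal B}\mathrm{Alt}(B)$. For $A\subseteq S_k$, $A^t$ is the set of products of $t$ elements of $A$. The set $A$ is *symmetric* if $1\in A=A^{-1}$.

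## III. Background and Simple Bounds

**Theorem 1.** *For every source and every $N$,*
$$H(\Psi^N)=NH(P)-K_N+\mathbb E\log U!.\tag{1}$$
*Moreover, $K_N\ge H(\nu)-N\delta(\nu)$ for every law $\nu$ on $S_k$. Hence $K_N\ge\Gamma(N)$, and for every subgroup $G$,*
$$H(\Psi^N)\le NH(P_G)-\log|G|+\mathbb E\log U!.\tag{2}$$

*Proof.* For uniform $g\in S_k$ and given $\Psi^N$, the corpus $gX^N$ is uniform on an orbit of size $k!/U!$. Therefore $I_{S_k}(N)=H(\Psi^N)+\mathbb E\log(k!/U!)-NH(P)$, which is (1).

Let $g$ be any random element of a subgroup $G$, and let $u$ be independent and uniform on $G$. Then $ug$ is uniform, and conditioning on $u$ gives
$$\log|G|-I_G(N)=H(ug\mid ugX^N)\ge H(g)-I(g;gX^N).\tag{3}$$
Take $G=S_k$ and use $I(g;gX^N)\le N\delta(\nu)$. ∎

Suppose the documents and the cells are single letters, and $G$ is a full bin group. Then $P_G$ gives each letter the mean probability of its bin, as in the sequential code of [3], and $\log|G|$ is the sum of the log-factorials of the bin sizes.

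## IV. Bounds for Arbitrary Sources

### A. A Lower Bound

The main result is a converse to (2).

**Theorem 2.** *For every $\varepsilon>0$ there is $k_0$ such that for all $k\ge k_0$, every source $P$ and every $N\ge1$,*
$$K_N\le\Gamma(Nk^{-\varepsilon})+\varepsilon k\log k.\tag{4}$$
*Equivalently,*
$$H(\Psi^N)\ge NH(P)-\Gamma(Nk^{-\varepsilon})+\mathbb E\log U!-\varepsilon k\log k .$$

It follows from the next statement, which is proved in Section VI.

**Proposition 1.** *For every $\varepsilon\in(0,1)$, all $k\ge k_0(\varepsilon)$, every source and every integer $n\ge1$, there is a bin group $G$ with*
$$n\,\delta(G)\le k,\qquad \log|G|\ge K_N-\varepsilon k\log k\quad\text{for all }N\ge k^\varepsilon n .$$

*Proof of Theorem 2.* We may assume $\varepsilon<1$. If $N<k^{\varepsilon/2}$, the group $\mathrm{Alt}(\Sigma)$ gives $\Gamma(Nk^{-\varepsilon})\ge(1-k^{-\varepsilon/2})\log(k!/2)$, which suffices. Otherwise apply Proposition 1 with $\varepsilon/2$ and $n=\lfloor Nk^{-\varepsilon/2}\rfloor\ge Nk^{-\varepsilon}$. This gives $\Gamma(Nk^{-\varepsilon})\ge K_N-\frac\varepsilon2k\log k-k$. ∎

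### B. Unicity Distance and Approximate Symmetry

For $0<a<1$, let $N_a$ be the least $N$ with $K_N\le ak\log k$, or $\infty$ if there is none. Let $\delta_a$ be the least $\delta(G)$ over bin groups with $\log|G|\ge ak\log k$.

**Theorem 3.** *Fix $0<\varepsilon<\min(a,1-a)$. For all large $k$ and every source, with $1/0=\infty$,*
$$\frac{\varepsilon k\log k}{\delta_{a+\varepsilon}}\le N_a\le\left\lceil k^\varepsilon\,\frac{k\log k}{\delta_{a-\varepsilon}}\right\rceil .$$

*Proof.* Theorem 1 gives $K_N\ge(a+\varepsilon)k\log k-N\delta_{a+\varepsilon}$, and hence the first inequality. If $Nk^{-\varepsilon}\delta_{a-\varepsilon}\ge k\log k$, then $\Gamma(Nk^{-\varepsilon})\le(a-\varepsilon)k\log k$, and (4) gives the second. ∎

This has the form of Shannon's formula. The role of the redundancy is played by the divergence from $P$ to the nearest source with a large bin group of symmetries.

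The next theorem says that an approximate symmetry of high entropy can be rounded to a group, at every level of approximation.

**Theorem 4.** *For every $\varepsilon\in(0,1)$, all $k\ge k_0(\varepsilon)$, every source and every law $\nu$ on $S_k$, there is a bin group $G$ with*
$$\log|G|\ge H(\nu)-\varepsilon k\log k,\qquad \delta(G)\le k^\varepsilon\delta(\nu).$$

*Proof.* Let $\eta=\varepsilon/3$. If $\delta(\nu)>k^{1-2\eta}$, take $G=\mathrm{Alt}(\Sigma)$. If $0<\delta(\nu)\le k^{1-2\eta}$, apply Proposition 1 with $\eta$, $n=\lceil k^{1-2\eta}/\delta(\nu)\rceil$ and $N=\lceil k^\eta n\rceil$. Then $\delta(G)\le k^{2\eta}\delta(\nu)$, and $K_N\ge H(\nu)-4k$ by Theorem 1. If $\delta(\nu)=0$, let $n\to\infty$ and use that there are finitely many bin groups. ∎

### C. Two Examples

Cells longer than one letter are needed. Let $k$ be even and let $P$ be uniform on the strings $(2i-1,2i)$. Then $K_N\ge\log(k/2)!$ for all $N$. A nontrivial bin group with one-letter cells contains a 3-cycle of letters, which does not preserve $P$. Restricted to such groups, $\Gamma(t)$ would vanish for large $t$.

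Some loss in $N$ is also needed. Let a document be $12\cdots k$ with probability $1/N$ and empty otherwise, where $N\ge2$. Then $\delta(G)=N^{-1}\log|G|$, so $\Gamma(N)=0$. However, $K_N=(1-1/N)^N\log k!\ge\frac14\log k!$.

## V. Bounds for Sets of Permutations with Slow Growth

**Theorem 5.** *Fix $\theta\in(0,1)$ and $\kappa>0$. Let $A\subseteq S_k$ be symmetric, with $|A^t|\le e^{\kappa tk}|A|$ for all $t\ge1$. There are a full bin group $F$ and a set $S\subseteq A^2\cap F$ with the following properties.*

*(a) $|S|\ge k^{-\theta k}|A|$.*

*(b) For fixed $\zeta\in(0,1)$ and $L\ge5$ there is a constant $C$ such that, for large $k$, every $V\subseteq\mathcal C_\zeta$ contains an $L$-packing $\mathcal B$ that covers all but at most $\zeta k$ of its cells and has $\mathrm{Alt}(\mathcal B)\subseteq A^C$.*

*(c) $|S|\ge k^{-o(k)}|F|$.*

In the theorem and its proof, constants and $o(\cdot)$ terms depend only on the fixed parameters, and never on $A$ or $V$.

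### A. Choice of the Bins

Choose a full bin group $F$ and $a\in A$ to maximize $|A\cap aF|/|F|^\theta$, and put $S=a^{-1}A\cap F$. Comparison with $S_k$ gives (a). By maximality, for every full bin group $F'\le F$ and every $g\in F$,
$$|S\cap gF'|\le|S|\,[F:F']^{-\theta}.\tag{5}$$
The same holds for right cosets, which are left cosets of conjugates. This is a variant of the globalness condition of [11].

Let $\pi$ be uniform on $S$, viewed as a permutation of cells. For $T\subseteq\mathcal C$ and $y\in\mathcal C$, put
$$\phi(T)=\frac{H(\pi|_T)}{\log k},\qquad h_y(T)=\phi(T\cup\{y\})-\phi(T\setminus\{y\}).$$
Then $h_y(T)\in[0,1]$, and it is nonincreasing in $T$.

Let $F_T$ be the pointwise stabilizer of $T$. For $T\subseteq\mathcal C_\zeta$ its index is at least $(k^\zeta/e)^{|T|}$. So (5) gives, for large $k$,
$$\phi(T)\ge\alpha|T|\quad(T\subseteq\mathcal C_\zeta),\qquad\alpha=\theta\zeta/2.\tag{6}$$

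For fixed $t$ and all $T\subseteq\mathcal C$, we claim that
$$|A^t\cap F_T|\le|S|k^{-\phi(T)+o(k)},\qquad \big|(A^t\cap F)|_T\big|\le k^{\phi(T)+o(k)},\tag{7}$$
where $R|_T$ is the set of restrictions to $T$ of elements of $R$.

Indeed, $A$ meets at least $|A|/|S|$ left cosets of $F$. Hence $|A^t\cap F|\le|S||A^{t+1}|/|A|\le e^{O(k)}|S|$. Also $|RR'|\ge\big|R|_T\big|\,|R'|$ whenever $R\subseteq F$ and $R'\subseteq F_T$. Taking $R=S$, which has at least $k^{\phi(T)}$ restrictions, gives the first bound. Some restriction is shared by at least $|S|k^{-\phi(T)}$ elements of $S$, so $R'=S^{-1}S\cap F_T$ has at least that size. Taking this $R'$ and $R=A^t\cap F$ gives the second bound.

Applying (7) to $\pi g$ and $\pi g^{-1}$ yields
$$\phi(gT)=\phi(T)+o(k)\qquad(g\in S).\tag{8}$$

### B. Few Cells Are Determined by Another Cell

Let $W_q$ denote a random set that contains each cell independently with probability $q$. Put $e_q(x,y)=\mathbb E\,h_y(W_q\cup\{x\})$ for $x\ne y$. Conditioning on a small random set is the pinning device of [23].

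**Lemma 1.** *There are constants $q,c>0$ such that, for large $k$, all but at most $\zeta k/2$ cells $y\in\mathcal C_\zeta$ satisfy $e_q(x,y)\ge2c$ for every $x\ne y$.*

*Proof.* Let $\beta=\alpha\zeta/8$ and $p=2\sqrt q$, and choose $q,c$ so that $2p+11c\le\alpha\beta/4$. By (6) and subadditivity, for $R\subseteq\mathcal C_\zeta$, $T\subseteq\mathcal C$ and $r\in[0,1]$,
$$\alpha|R|\le|T|+rk+\sum_{y\in R\setminus T}\mathbb E\,h_y(W_r\cup T).\tag{9}$$

Suppose a set $R\subseteq\mathcal C_\zeta$ of more than $\zeta k/2$ cells $y$ has partners $x(y)$ with $e_q(x(y),y)<2c$. Take a maximal set $M$ of disjoint pairs $(x(y),y)$, and let $T$ be its set of cells. Every $y\in R\setminus T$ has $x(y)\in T$. Thus (9) gives $\alpha\zeta k/2\le2|M|+(q+2c)k$, and so $|M|\ge\beta k$.

Take independent sets $W=W_q$ and $W'=W_{\sqrt q}$. For a set $M'$ of disjoint pairs, let $X'$ and $Y'$ be the sets of first and second cells of those pairs that lie inside $W'$. Put
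$$\Phi(M')=\mathbb E\big[\phi(W\cup X'\cup Y')-\phi(W\cup X')\big].$$
The chain rule and the monotonicity of $h_y$ give
$$q(1-q)\sum_{(x,y)\in M'}e_p(x,y)\le\Phi(M')\le q\sum_{(x,y)\in M'}e_q(x,y).$$
By (8), $\Phi(gM)=\Phi(M)+o(k)$ for $g\in S$. So the average of $e_p$ over $gM$ is at most $5c$. Hence at least half of $gM$ lies in
$$\mathcal G=\{(x,y):y\in\mathcal C_\zeta,\ e_p(x,y)\le10c\}.$$

Choose an integer constant $d$ with $(1-p)^d\le c$. Let $R'$ be the set of cells $y$ that end more than $d$ pairs of $\mathcal G$. The set $W_{2p}$ dominates the union of two independent copies of $W_p$. For $y\in R'$, the second copy contains a $\mathcal G$-partner of $y$ with probability at least $1-c$, so $\mathbb E\,h_y(W_{2p})\le11c$. By (9), $|R'|\le\beta k/4$.

Therefore, for every $g\in S$, at least $\beta k/4$ pairs of $gM$ lie in one fixed set of at most $dk$ pairs. By pigeonhole, there is $M_1\subseteq M$ with $|M_1|\ge\beta k/4$ whose image is the same for a fraction $2^{-(d+1)k}$ of $S$. These elements lie in one left coset of the stabilizer $F'$ of $M_1$.

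Let $s_\Delta$ count the second cells of $M_1$ in the bin $\Delta$. The group that permutes only these cells within their bins meets $F'$ trivially. Since $s!\ge n^se^{-n}$ for all $n$ and $s$,
$$[F:F']\ge\prod_\Delta s_\Delta!\ge e^{-k}k^{\zeta\beta k/4}.$$
This contradicts (5) for large $k$. ∎

The next lemma is an elementary sharp threshold estimate in the spirit of [22].

**Lemma 2.** *Let $\mathcal D$ be a family of subsets of a nonempty finite set, closed under taking subsets. Suppose $\Pr(W_q\cup\{x\}\in\mathcal D)\ge c$ for every $x$, where $0<q<1$. Then $\Pr(W_\tau\notin\mathcal D)=O_{q,c}(\tau^{4/3})$ for $0<\tau\le q/2$.*

*Proof.* Obtain $T=W_\tau$ by thinning $W_q$,  and put $f(T)=\Pr(W_q\in\mathcal D\mid T)$. This vanishes when $T\notin\mathcal D$.

In the orthonormal product bases, conditioning on $T$ multiplies a coefficient of degree $j$ by $\rho^j$, where $\rho^2=\frac{\tau(1-q)}{q(1-\tau)}\le\tau/q$. Hence
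$$f=f_0-\sum_xa_x(1_{x\in T}-\tau)+f_2,\qquad\sum_xa_x^2\le2/q,\qquad\mathbb Ef_2^2\le\tau^2/q^2,$$
where $f_2$ collects the degrees at least two. Monotonicity gives $a_x\ge0$. The hypothesis gives $f_0-a_x(1-\tau)=\mathbb E[f\mid x\in T]\ge c$.

The set $J=\{x:a_x>\tau^{1/6}\}$ has size $O(\tau^{-1/3})$. So $|T\cap J|\le1$ except with probability $O(\tau^{4/3})$. In that case, $f_0$ and the terms with $x\in J$ sum to at least $c$. The sum over $x\notin J$ has fourth moment at most $3(2\tau/q)^2+2\tau^{4/3}/q$. By Markov's inequality, this sum and $f_2$ are both below $c/2$ in absolute value, except with probability $O(\tau^{4/3})$. ∎

### C. Proof of Part (b)

Let $V\subseteq\mathcal C_\zeta$ have $|V|\ge\zeta k$. It suffices to find in $V$ a packing of $\Omega(k)$ blocks with $\mathrm{Alt}(\mathcal B)\subseteq A^{O(1)}$. We can then repeat this boundedly many times on the uncovered cells.

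Split $\mathcal C$ uniformly at random into $T_0,\dots,T_m$, where $m$ is a large constant. For each $y\in V$ that satisfies Lemma 1, apply Lemma 2 to $\mathcal D=\{T\subseteq\mathcal C\setminus\{y\}:h_y(T)\ge c\}$ with $\tau=2/(m+1)$. A union bound over $j$ fails with probability $O(m^{-1/3})\le\frac12$. Hence we can fix the partition and a set $Y\subseteq V\cap T_0$ of size $\Omega(k)$ so that
$$h_y(T_0\cup T_j)\ge c\qquad(y\in Y,\ 1\le j\le m).\tag{10}$$

*Step 1: every $I\subseteq Y$ of size $\Omega(k)$ supports an element of $A^{O(1)}\cap F$ that moves $\Omega(k)$ cells.* We use commutators, following Bochert's classical argument (see [12]).

Let $Y'\subseteq Y$ have size $\Omega(k)$, and fix $j$. By (10) and the chain rule, $S$ has at least $k^{c|Y'|}$ elements that agree on $(T_0\cup T_j)\setminus Y'$ and have distinct restrictions to $Y'$. A fraction at least $(m+1)^{-k}$ of them also have the same images of $T_0,\dots,T_m$. At most $2^kk^{c|Y'|/2}$ restrictions differ from a given one in at most $c|Y'|/2$ places. So there is an element $u(Y',j)\in S^{-1}S$ that

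- preserves each $T_i$,
- fixes $(T_0\cup T_j)\setminus Y'$ pointwise, and
- moves at least $c|Y'|/2$ cells of $Y'$.

Start with $g_1=u(I,1)$. Suppose $g_j$ preserves each $T_i$, fixes $T_1,\dots,T_j$ and $T_0\setminus I$ pointwise, and moves $\Omega(k)$ cells of $I$. Choose a set $Y'$ of at least a third of those cells with $g_jY'\cap Y'=\emptyset$. Put $u=u(Y',j+1)$ and $g_{j+1}=g_jug_j^{-1}u^{-1}$.

This element fixes $T_1,\dots,T_{j+1}$ pointwise. On $T_0$, its factors $g_jug_j^{-1}$ and $u^{-1}$ have disjoint supports inside $I$, each of size $\Omega(k)$. So the induction continues, and $g_m$ is the required element.

*Step 2: shattering.* Let $l=L-1$, and let $\mathcal F$ be a family of maps $Y\to\mathcal C$. A *box* of $\mathcal F$ is a set $I\subseteq Y$ together with $l$-element sets $Z_i$, $i\in I$, such that $\prod_{i\in I}Z_i\subseteq\mathcal F|_I$. We use the Sauer-type bound of [15],
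$$|\mathcal F|\le\sum_{\text{boxes}}(l-1)^{|Y|-|I|}.\tag{11}$$
To prove it, remove one $y\in Y$. Let $\mathcal F'$ be the family of restrictions, and let $\mathcal F_Z$ consist of those that can be extended by every value in the $l$-set $Z$. Since $s\le l-1+\binom sl$ for every integer $s\ge0$, we have $|\mathcal F|\le(l-1)|\mathcal F'|+\sum_Z|\mathcal F_Z|$. Induction gives (11).

Let $\mathcal F$ consist of the restrictions to $Y$ of the elements of $S^{-1}S$ that preserve $V$. By (6) and pigeonhole on the image of $V$, we have $|\mathcal F|\ge2^{-k}k^{\alpha|Y|}$. If all boxes have $|I|\le d$, the right side of (11) is at most $(2l)^kk^{ld}$. So some box has $|I|=\Omega(k)$. Its sets $Z_i$ are disjoint, because the maps are injective. Each $Z_i$ lies in $V$ and in the bin of $i$.

*Step 3: the blocks.* Take $g$ from Step 1 for this $I$. For every $z\in\prod_iZ_i$, conjugate $g$ by an element of $S^{-1}S$ that restricts to $z$. The result $g_z\in A^{O(1)}$ sends $z_i$ to $z_{g(i)}$ and fixes all other cells.

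Fix one $z$, and a set $I'\subseteq I$ of size $\Omega(k)$ with $gI'\cap I'=\emptyset$. If $z'$ differs from $z$ only on $I'$, then
$$g_{z'}g_z^{-1}=\prod_{i:\,z'_i\ne z_i}(z_i\ \,z_i')\,(z_{g(i)}\ \,z_i').$$
The sets $B_i=Z_i\cup\{z_{g(i)}\}$, $i\in I'$, form an $L$-packing in $V$. In each block, independently, we can therefore apply either the identity or a 3-cycle through $z_i$, $z_{g(i)}$ and any third cell. These 3-cycles generate $\mathrm{Alt}(B_i)$ in boundedly many steps. This proves (b).

### D. Proof of Part (c)

We first show that $\phi$ is almost additive. Let $V\subseteq\mathcal C$, and fix $\zeta$ and an odd $L$. Apply (b) to $V\cap\mathcal C_\zeta$, and let $V'$ be the union of the blocks. Then $\phi(V)\le\phi(V')+2\zeta k$.

Let $g\in A^C$ act as an $L$-cycle on every block and fix all other cells. Its centralizer in $\mathrm{Sym}(V')$ has order at most $k^{k/L}$. The set $S^{-1}S$ has at least $2^{-k}k^{\phi(V')}$ elements that preserve $V'$ and are distinct on $V'$. Conjugating $g$ by them gives at least $2^{-k}k^{\phi(V')-k/L}$ elements of $A^{O(1)}\cap F_{\mathcal C\setminus V}$. Compare this with (7). Since $\zeta$ and $1/L$ can be arbitrarily small,
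$$\phi(V)\le\phi(\mathcal C)-\phi(\mathcal C\setminus V)+o(k).$$
Sum over a random partition into $r$ parts and use the chain rule. For fixed $r$ this gives
$$r\,\mathbb E\,\phi(W_{1/r})\le\phi(\mathcal C)+o(k).\tag{12}$$

Now let $q$ be the reciprocal of a fixed integer. Take independent copies $\pi_1,\pi_2$ of $\pi$ and $W^1,W^2$ of $W_q$. Let $\mathcal W$ record $W^i$ and $\pi_i|_{W^i}$ for $i=1,2$.

Put $\sigma=\pi_2^{-1}\pi_1$ and $V=W^1\cap\sigma^{-1}W^2$. Then $V$ has the law of $W_{q^2}$ and is independent of $\sigma$. Also, $(V,\sigma|_V)$ is a function of $\mathcal W$. The chain rule, (7) and (12) give
$$\sum_{x\in\mathcal C}H(\sigma x\mid\mathcal W)\le\sum_{x\in\mathcal C}H(\sigma x\mid V,\sigma|_V)\le q^{-2}H(\sigma|_V\mid V)\le\log|S|+o(k\log k).\tag{13}$$

Let $\omega=|\mathcal C|$. Let $x$ be an independent uniform cell, $y=\pi_1x$ and $z=\pi_2^{-1}y$. From here on, all entropies and informations are conditional on $\mathcal W$. Then $x\to y\to z$ is a Markov chain with uniform marginals. Revealing $\pi_2|_{W^2}$ costs at most $qk\log k$, so
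$$\omega H(z|y)=\omega H(y|z)\ge\log|S|-qk\log k.$$
Together with (13), this gives $\omega I(y;z|x)\le(q+o(1))k\log k$.

We use the strong functional representation lemma [16]. It states that for any pair $(y,z)$ of finite random variables, one can realize $z$ as $\chi(y)$, where $\chi$ is a random function independent of $y$ and, in bits,
$$H(z|\chi)\le I(y;z)+\log_2(I(y;z)+1)+4.$$
Apply it for each value of $\mathcal W$, with $\chi$ conditionally independent of $(x,\pi_1)$. The law of $(x,y,z)$ is unchanged. Since $I(x;z|\chi)=I(x;z,\chi)\ge I(x;z)$,
$$H(\chi\circ\pi_1\mid\chi)\le\omega H(z|x,\chi)\le\omega I(y;z|x)+O(k\log\log k)\le(q+o(1))k\log k.$$

Regard $\chi$ as a coloring of the cells, with stabilizer $F^\chi\le F$. Given $\chi$, the value of $\chi\circ\pi_1$ determines the coset $F^\chi\pi_1$. So by (5),
$$\log|S|-qk\log k\le H(\pi_1|\chi)\le(q+o(1))k\log k+\log|S|-\theta\,\mathbb E\log[F:F^\chi].$$
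On the other hand, $n!\le n^n$ and (13) give
$$\mathbb E\log|F^\chi|\le\omega H(y|z,\chi)\le\omega H(z|y)\le\omega H(z|x)\le\log|S|+o(k\log k).$$
Hence $\log|F|\le\log|S|+(2q/\theta+o(1))k\log k$. As $q$ can be arbitrarily small, (c) follows. ∎

## VI. Proof of the Lower Bound

### A. From Small Information to Slow Growth

The next lemma adapts an argument of Green, Manners and Tao [13] to group actions.

**Lemma 3.** *Let $F\le S_k$ be a subgroup and $b\ge\max\{1,\,I_F(2N)-I_F(N)\}$. There is a symmetric set $A\subseteq F$ such that, for all $t\ge1$ and all subgroups $G\le F$,*
$$\log|A|\ge\log|F|-I_F(N)-O(b),\qquad|A^t|\le e^{O(tb)}|A|,$$
$$I_G(N)\le\log\frac{|G|}{|A^t\cap G|}+O(tb).\tag{14}$$
*The constants are absolute.*

*Proof.* Let $Z=X^N$, with law $Q$. Write $Z=\xi o$, where $o$ is a fixed representative of the $F$-orbit of $Z$, and $\xi$ is uniform among the elements of $F$ that carry $o$ to $Z$. For every random $g\in F$,
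$$I(g;gZ)=H(g\xi|o)-h,\qquad h:=H(\xi|o)=\log|F|-I_F(N).$$
In particular, $H(g)\le h+I(g;gZ)$. Also, every pair $(g,g')$ independent of $(\xi,o)$ satisfies $H(gg'^{-1})+h\le H(g\xi,g'\xi\mid o)$. Therefore
$$H(gg'^{-1})\le h+I(g;gZ)+I(g';g'Z).\tag{15}$$

Let $\nu$ be the posterior of a uniform key in $F$, given $N$ other enciphered documents. Write $\delta_N(\nu)=I(g;gZ)$ for $g\sim\nu$. Then $\mathbb EH(\nu)=h$ and $\mathbb E\delta_N(\nu)\le b$. Fix a value of $\nu$ with $2\delta_N(\nu)+h-H(\nu)\le2b$. Since $H(\nu)\le h+\delta_N(\nu)$, we obtain $\delta_N(\nu)\le2b$ and $H(\nu)\ge h-2b$.

On the support of $\nu$, put $j(g)=\lfloor D(gQ\|\nu Q)/(4b)\rfloor$, with level sets $R_j$. Under $\nu$ we have $\mathbb Ej\le\frac12$. Hence $H(j)\le1$, and $R=R_0$ has mass at least $\frac12$.

Every random element of $R_j$ has $I(g;gZ)\le4(j+1)b$. So $\log|R_j|\le h+8jb$ for $j\ge1$, and
$$h-2b\le H(\nu)\le1+h+4b+\nu(R)(\log|R|-h).$$
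Thus $\log|R|\ge h-14b$. Now choose $(g,g')\in R\times R$ with $gg'^{-1}$ uniform on $RR^{-1}$. By (15), $|RR^{-1}|\le e^{h+8b}\le\Lambda|R|$, where $\Lambda=e^{22b}$.

By Tao [14, Prop. 4.5], if $|RR^{-1}|\le\Lambda|R|$ in a finite group, then there is a symmetric set $A$ in that group with
$$|A|\ge|R|/(2\Lambda),\qquad|RA^tR^{-1}|\le2^t\Lambda^{2t+1}|R|\quad(t\ge1).$$
This gives the first two claims.

The set $R$ meets at most $|RA^t|/|A^t\cap G|$ left cosets of $G$. So some coset $rG$ contains at least $e^{-O(tb)}|A^t\cap G|$ of its elements. A uniform element $g$ of $r^{-1}R\cap G$ has $I(g;gZ)\le4b$, and (3) gives (14). ∎

### B. From the Corpus to a Single Document

A bound on $I_G(N)$ does not bound $N\delta(G)$, because the first document may be far more informative than the rest. The next two lemmas overcome this for products of small alternating groups.

Let $\nu^*$ be the law of $g^{-1}$ for $g\sim\nu$, and write convolution as a product. Lemma 4 is a classical case of an argument in [17].

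**Lemma 4.** *Let $\nu_1,\dots,\nu_t$ be laws on a subgroup $G$. Suppose $\mu=\nu_1^*\nu_1\cdots\nu_t^*\nu_t$ satisfies $\big||G|\mu(g)-1\big|\le\frac18$ on $G$. Then $\delta(G)\le4\sum_i\delta(\nu_i)$.*

*Proof.* By Jensen's inequality and data processing,
$$D(P\|\nu^*\nu Q)\le-H(P)-\sum_x(\nu P)(x)\log(\nu Q)(x)\le\delta(\nu)+D(P\|Q).$$
By iteration, $R=\mu P$ satisfies $D(P\|R)\le\sum_i\delta(\nu_i)$.

Write $\mu$ as $\frac78$ of the uniform law plus $\frac18$ of another law. Convexity and data processing give $D(R\|P_G)\le\delta(G)/8$. Since $R\le2P_G$, we have $\chi^2(R\|P_G)\le4D(R\|P_G)$. Finally, the Donsker–Varadhan inequality gives
$$\delta(G)=D(P\|R)+\mathbb E_P\log\frac R{P_G}\le2D(P\|R)+\log\big(1+\chi^2(R\|P_G)\big)\le2D(P\|R)+\frac{\delta(G)}2.\quad∎$$

The next proof combines the density-restoring partition of [18] with quasirandomness [19].

**Lemma 5.** *Let $\mathcal B$ be a 5-packing, $E=\mathrm{Alt}(\mathcal B)$, $N\ge1$ and $b\ge\max\{1,I_E(N)\}$. One can delete $O(b)$ blocks so that the remaining packing $\mathcal B'$ has $\delta(\mathrm{Alt}(\mathcal B'))=O(b\log k/N)$.*

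*Proof.* Let $u$ be the uniform law on $E$, and let $\nu$ be the posterior of a key drawn from $u$ after $N-1$ documents. Then $\mathbb ED(\nu\|u)\le b$. By concavity, $\mathbb E\delta(\nu)=I_E(N)-I_E(N-1)\le b/N$. Fix $\nu$ with $D(\nu\|u)+N\delta(\nu)\le2b$. The positive part of $\log(\nu/u)$ has $\nu$-mean at most $3b$. So the set $T=\{\nu\le e^{6b}u\}$ has mass at least $\frac12$.

While $\nu(T)\ge\frac14$, choose a maximal set $J$ of blocks, possibly empty, for which some value $z$ has
$$\nu(g_J=z\mid T)\ge40^{-|J|}.$$
Remove the piece $T\cap\{g_J=z\}$ from $T$. Since $|\mathrm{Alt}(5)|=60$, we have $(3/2)^{|J|}\le4e^{6b}$, and so $|J|=O(b)$.

The pieces have total mass at least $\frac14$. Since $\delta$ is concave and nonnegative, the conditional law $\nu'$ on some piece has $\delta(\nu')\le8b/N$. Delete its blocks $J$, and left-translate $\nu'$ into $\mathrm{Alt}(\mathcal B')$. By maximality, the marginal of $\nu'$ on any $s$ blocks has all probabilities at most $40^{-s}$.

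An irreducible representation $\rho$ of $\mathrm{Alt}(\mathcal B')$ that is nontrivial on exactly $s$ blocks has dimension at least $3^s$. Plancherel's identity on those blocks gives $\dim\rho\cdot\|\widehat{\nu'}(\rho)\|^2\le(3/2)^s$, so $\|\widehat{\nu'}(\rho)\|^2\le2^{-s}$.

By Fourier inversion, the density of $(\nu'^*\nu')^t$ differs from 1 by at most $(1+60\cdot2^{-t})^k-1$. Apply Lemma 4 with $t=O(\log k)$. ∎

### C. Gluing Blocks into Bins

A partition of the cells *cuts* a block if the block is not inside one part.

**Lemma 6.** *Fix $m$, and let $\mathcal B_1,\dots,\mathcal B_m$ be 5-packings in the same system of bins. There is a partition $\mathcal P$ that refines the bins and cuts $O(k/\log k)$ blocks, such that $G=\prod_{\Delta\in\mathcal P}\mathrm{Alt}(\Delta)$ satisfies*
$$\delta(G)\le O_m(\log^{16}k)\sum_j\delta(\mathrm{Alt}(\mathcal B_j)).$$

*Proof.* Start with the bins as parts. Suppose a part $\Delta$ has a nonempty subset $V$ with $|V|\le|\Delta|/2$ that is crossed by fewer than $|V|/\log^2k$ surviving blocks. Then split off $V$ and delete those blocks. Repeat while possible. Each cell is on the smaller side at most $\log_2k$ times, so $O(k/\log k)$ blocks are deleted. From now on, only surviving blocks are used.

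Fix a final part $\Delta$ of size $n>1$. Join all pairs within each block. This gives a multigraph of degree at most $4m$ and edge expansion at least $\log^{-2}k$. Consider the walk that takes each incident edge with probability $1/(8m)$ and otherwise stays. By Cheeger's inequality, all of its $\ell$-step transition probabilities are at least $1/(2n)$, for some $\ell=O_m(\log^5k)$ that is the same for all parts.

*Step 1: an energy bound.* We compare with random 3-cycles by the method of [20]. Work in the irreducible unitary representation of $\mathrm{Sym}(\Delta)$ with diagram $\lambda$. Let $a$ be the larger of the lengths of its first row and first column, and put $d=n-a$. Let $Q_B$ be the identity minus the average over $\mathrm{Alt}(B)$. It is an orthogonal projection.

The sum of all 3-cycles acts as the scalar $\sum_{(i,j)\in\lambda}(j-i)^2-\binom n2$. This classical formula is unchanged by transposing $\lambda$, so assume the first row has length $a$. Outside that row, $|j-i|\le\min(a-1,d)$. The mean of $a,\dots,n-1$ is at least $n/2$ and at least $\frac32\min(a-1,d)$. Hence
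$$\sum_{\text{3-cycles }g}\|gv-v\|^2\ge2\Big(\sum_{i=a}^{n-1}i^2-d\min(a-1,d)^2\Big)\|v\|^2\ge\frac{dn^2}4\|v\|^2.\tag{16}$$

A 3-cycle on the union of a connected family of $s$ blocks is a product of $O(s)$ elements of their alternating groups. To see this, order the blocks so that each after the first meets an earlier one. The groups of two intersecting blocks generate the alternating group on their union, which has bounded order. So the three cells can be moved back into the first block, at $O(1)$ steps per block, and we conjugate by this motion.

Run the walk for $2\ell$ steps from a uniform cell. Its positions at times $0,\ell,2\ell$ equal any given triple with probability at least $1/(4n^3)$. If they are distinct, the corresponding 3-cycle $g$ has
$$\|gv-v\|^2\le O(\ell^2)\sum_{B\text{ used}}\|Q_Bv\|^2.$$
Each block is used with probability at most $10\ell/n$. Taking expectations and using (16),
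$$\sum_{B\subseteq\Delta}\|Q_Bv\|^2\ge\Omega(d/\ell^3)\,\|v\|^2.\tag{17}$$

*Step 2: parallel updates.* We need an exponential analogue of the detectability lemma [21]. Let $M_j$ be the sum of $Q_B$ over the blocks of $\mathcal B_j$ in $\Delta$. For $0\le s\le1$, put $v_s=e^{-sM_1}\cdots e^{-sM_m}v$. Then
$$\frac{dv_s}{ds}=-\sum_BT_BQ_BT_B^{-1}v_s,$$
where for $B\in\mathcal B_j$ the conjugation is by $e^{-sM_1}\cdots e^{-sM_{j-1}}$.

Operators on disjoint sets of cells commute. So $T_B$ may be taken to be a product of $O_m(1)$ factors $e^{-sQ_{B'}}$ with $B'\in\mathcal N(B)$. Here $\mathcal N(B)$ is the set of blocks within distance $m$ of $B$ in the intersection graph.

By telescoping, $T_B^*v_s$ and $T_B^{-1}v_s$ each differ from $v_s$ by at most $O_m(s)\sum_{B'\in\mathcal N(B)}\|Q_{B'}v_s\|$. Therefore
$$\operatorname{Re}\langle Q_BT_B^*v_s,\,Q_BT_B^{-1}v_s\rangle\ge\|Q_Bv_s\|^2-O_m(s)\sum_{B'\in\mathcal N(B)}\|Q_{B'}v_s\|^2.$$
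Each block lies in $O_m(1)$ neighborhoods. So for $s$ at most a constant $s_0(m)>0$,
$$\frac d{ds}\|v_s\|^2\le-\sum_B\|Q_Bv_s\|^2.$$
By (17), it follows that
$$\big\|e^{-s_0M_1}\cdots e^{-s_0M_m}\big\|\le e^{-\Omega_m(d/\ell^3)}.\tag{18}$$

*Step 3: mixing.* Let $\nu_j$ act independently on each block of $\mathcal B_j$. It applies a uniform even permutation with probability $1-e^{-s_0/2}$, and the identity otherwise. This is a law on $G$ with $\nu_j^*=\nu_j$ and $\delta(\nu_j)\le\delta(\mathrm{Alt}(\mathcal B_j))$. On $\Delta$, its square acts as $e^{-s_0M_j}$.

The law $\mu=(\nu_1^2\cdots\nu_m^2)^t$ is a product over the parts. At most $2^{d+1}$ diagrams have a given $d$, and each has dimension at most $n^d$. Only the trivial and sign representations have $d=0$. By (18) and Fourier inversion, the density of $\mu$ on $\mathrm{Alt}(\Delta)$ differs from 1 by at most
$$\sum_{d\ge1}2^dn^{2d}e^{-\Omega_m(td/\ell^3)}\le k^{-2}$$
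for a suitable $t=O_m(\ell^3\log k)$. Multiply over the parts and apply Lemma 4. ∎

### D. Proof of Proposition 1

Let $\theta=\varepsilon/6$ and $J=\lfloor\frac\varepsilon3\log_2k\rfloor$. Constants and $o(\cdot)$ terms below depend only on $\varepsilon$.

*First scale.* Since $I_{S_k}\le\log k!$, some $N_1=2^jn$ with $2J\le j<3J$ has $I_{S_k}(2N_1)-I_{S_k}(N_1)=O(k)$. Apply Lemma 3 to $S_k$, and then Theorem 5 to the resulting set. Parts (a) and (c), with (14), give a full bin group $F_1$ such that
$$\log|F_1|\ge K_{N_1}-(\theta+o(1))k\log k,\qquad I_{F_1}(N_1)=o(k\log k).$$

*Second scale.* Inside $F_1$, the same pigeonhole argument gives more. Some $N_2=2^jn$ with $J\le j<2J$ has $I_{F_1}(2N_2)-I_{F_1}(N_2)=o(k)$. Apply Lemma 3 to $F_1$ with $b=o(k)$, and then Theorem 5 to the resulting set $A$. We obtain a full bin group $F$ and $S\subseteq A^2\cap F$ with
$$\log|F|\ge K_{N_1}-(2\theta+o(1))k\log k,\qquad|S|\ge k^{-o(k)}|F|.\tag{19}$$
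We also obtain a 5-packing $\mathcal B$ that covers all but $\theta k$ cells of $\mathcal C_\theta$, with $\mathrm{Alt}(\mathcal B)\subseteq A^C$.

For every $g\in S$, the conjugate $E=\mathrm{Alt}(g\mathcal B)$ lies in $A^{C+4}\subseteq F_1$. By (14), $I_E(N_2)=o(k)$. By Lemma 5, deleting $o(k)$ blocks from $g\mathcal B$ leaves a packing $\mathcal B_g$ with
$$\delta(\mathrm{Alt}(\mathcal B_g))\le k\log k/N_2.\tag{20}$$

*Choice of conjugates.* Consider a partition that refines the bins of $F$. Call a part *small* if it holds at most a fraction $k^{-\theta}$ of its bin. Call the partition *fine* if its small parts hold at least $2\theta k$ cells. Small parts lie in $\mathcal C_\theta$.

Fix a fine partition. Suppose it cuts at most $\theta k/10$ blocks of $g\mathcal B$, where $g\in F$. Then at least $\theta k/2$ cells of small parts lie in uncut blocks. So at least $\theta k/10$ blocks of $\mathcal B$ are each mapped into a small part.

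We bound the probability of this for uniform $g\in F$. There are at most $2^k$ choices for the set of these blocks. Mark one cell in each of them, say $s_\Delta$ cells in bin $\Delta$. The images of the unmarked cells can be chosen in $|F|/\prod_\Delta s_\Delta!$ ways. Each marked cell then has at most $k^{-\theta}|\Delta|$ admissible images. Since $|\Delta|^s/s!\le e^{|\Delta|}$, the probability is at most $(2e)^kk^{-\theta^2k/10}$.

By (19), the probability is at most $k^{-\theta^2k/20}$ for uniform $g\in S$. There are at most $k^k$ partitions. So for a fixed $m>20/\theta^2$, there are $g_1,\dots,g_m\in S$ such that every fine partition cuts more than $\theta k/10$ blocks of some $g_j\mathcal B$.

*The group.* Apply Lemma 6 to $\mathcal B_{g_1},\dots,\mathcal B_{g_m}$. The resulting partition cuts only $o(k)$ blocks of each $g_j\mathcal B$, so it is not fine. By Stirling's formula and (19), its bin group satisfies
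$$\log|G|\ge\log|F|-3\theta k\log k-O(k)\ge K_{N_1}-\varepsilon k\log k .$$
Since $N_1\le k^\varepsilon n$, we have $K_{N_1}\ge K_N$ for all $N\ge k^\varepsilon n$.

Finally, $N_2\ge k^{\varepsilon/3}n/2$. So Lemma 6 and (20) give $\delta(G)=O(k\log^{17}k/N_2)\le k/n$ for large $k$. ∎

## VII. Summary and Conclusions

The pattern entropy of a corpus of independent documents from an arbitrary source was bounded from both sides by one expression. That expression weighs the order of a bin group against the entropy added by symmetrizing the source over it. The bounds hold uniformly over all sources and corpus sizes, and agree up to a factor $k^\varepsilon$ in the corpus size and an additive $\varepsilon k\log k$. To this accuracy, no other kind of approximate symmetry lowers the pattern entropy or hides a substitution key.

The result has limits. It concerns equivocation of order $k\log k$, and for i.i.d. letters the bounds of [3], [4] are finer and also treat alphabets much larger than the sample. It does not treat a single long dependent text, and it gives no efficient way to find the best bins. Whether $k^\varepsilon$ can be replaced by a constant that depends only on $\varepsilon$ is left open.
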